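# Run-away trajectories inside the inhibition-stabilized regime of Gaussian excitatory-inhibitory networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamical mean field theory predicts that an inhibition-dominated network of threshold-linear units starts to fluctuate at a coupling $J_C$, and that inhibition keeps the fluctuations finite up to a second coupling $J_D$. We ask up to which coupling $J_R$ activity is bounded from *every* initial condition. We study the Gaussian version of the fixed in-degree network of Mastrogiuseppe and Ostojic, and prove statements that hold with probability tending to one as the number of units grows. Whenever inhibition dominates, $J_R<J_D$. As the in-degree parameter $C$ increases, $J_D$ grows like $\log C$, whereas $J_R$ has exact order $C^{-1/2}$, the order of $J_C$. For large $C$, the ratio $J_R/J_C$ is at most $1+\varepsilon$ if inhibition dominates weakly enough, and exceeds any prescribed constant if it dominates strongly enough. The small value of $J_R$ is due to the segregation of excitation and inhibition. Averaging the mean weights over the two populations changes neither the eigenvalues nor the mean field equations, but raises $J_R$ to order at least $1/\log C$. We do not claim that the run-away trajectories attract typical initial conditions.

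## Author Summary

Inhibition can hold a strongly coupled network in a state of irregular but finite activity. Mean field theory describes this state for initial conditions chosen independently of the connectivity, and leaves open whether other initial conditions escape from it. We show that some do in large networks with Gaussian synaptic weights. These networks contain activity patterns that keep their shape and grow exponentially. In the patterns that set the scale of the threshold, excitatory units are more active than inhibitory ones by just enough to cancel the excess of inhibition. A network with the same eigenvalues, in which all units have the same mean output, cannot exploit this cancellation and tolerates much stronger synapses at large in-degree.

## Introduction

Random networks of rate units pass from a fixed point to chaotic activity as their coupling increases [2]. The transition survives when rates are positive and units are either excitatory or inhibitory [3,4]. If rates do not saturate, there is a further question, namely whether activity remains finite at all [3].

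Mastrogiuseppe and Ostojic [1] addressed this question for a network whose two populations receive inputs with the same statistics. By solving the dynamical mean field (DMF) equations, they found a range of couplings $J_C<J<J_D$ in which inhibition stabilizes the fluctuations without any ceiling on the rates. They also observed that the equations are unchanged if excitatory and inhibitory synapses are no longer assigned to separate populations.

It is natural to try to strengthen this prediction into a guarantee that a given large network has only bounded trajectories below $J_D$. Here we determine how far such a guarantee can go when the weights are Gaussian. It fails before $J_D$ for every inhibition-dominated choice of parameters. With segregated populations it holds only up to a constant multiple of $J_C$, which is smaller than $J_D$ by a factor of order $\sqrt C\log C$. Once the mean weights are averaged over the populations, it holds up to $J_D$ divided by a factor of order at most $\log^2C$.

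## Results

The network has $N$ units, divided into populations $E$ and $I$ in proportions $f_E=f$ and $f_I=1-f$. We take $f\in(0,1)$ rational and $fN$ an integer. Synapses from the two populations have strengths $w_E=1$ and $w_I=g$, and inhibition dominates: $g>g_0=f/(1-f)$. We set
$$b=gf_I-f_E>0,\qquad v=f_E+g^2f_I,\qquad w=\max(1,g).$$
The dynamics are those of [1] without saturation:
$$\dot z=-z+JWr+h\mathbf 1,\qquad r=z_+ .\tag{1}$$
Here $z$ is the vector of currents measured from threshold. The constant $h\in\mathbb R$ collects the offset of the activation function and the external input.

**Two networks with the same spectrum.** Write $\bar r$ for the mean of $r$, and $\bar r_a$ for its mean over population $a$. Define the symmetric matrix $B$ by $(Br)_i=w_a(r_i-\bar r_a)$ for $i\in a$. Let $G$ be an $N\times N$ matrix of independent standard Gaussians, and let $X=G/\sqrt N$. For $C\ge1$, put
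$$Wr=C\,M(r)\,\mathbf 1+\sqrt C\,XBr,\tag{2}$$
where
$$M(r)=f_E\bar r_E-gf_I\bar r_I\quad\text{(segregated network)},\qquad M(r)=-b\,\bar r\quad\text{(mixed network)}.$$

The segregated network is the Gaussian version of the model of [1]. For each fixed $r$, the input $(Wr)_i$ has exactly the mean and variance of the input from $f_EC$ excitatory and $f_IC$ inhibitory units sampled independently. Matrices of this type go back to [6]. The mixed network has the same random part, and its mean weights are averaged over the presynaptic units.

Both matrices satisfy $W\mathbf 1=-Cb\mathbf 1$, and they induce the same map on $\mathbb R^N/\mathbb R\mathbf 1$. They therefore have exactly the same eigenvalues. They also act identically whenever $\bar r_E=\bar r_I$, so the calculation of [1] gives the same DMF equations for both.

**Critical couplings.** Let $[\,\cdot\,]$ denote the average over a standard Gaussian variable $y$, and let $m_n(k)=[(y-k)^n1_{y>k}]$. Define
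$$V=m_2-m_1^2,\qquad U=\tfrac12(m_4-m_2^2)-2m_1^2 .$$
The first critical coupling of [1] is $J_C=(Cv)^{-1/2}$. The second is determined, together with a number $k>0$, by
$$J_DCb\,m_1(k)=k,\qquad J_D^2\,Cv\,U(k)=1.\tag{3}$$
In the notation of [1], $U(k)=2S(-k)$. Our statements apply to any solution of (3). We define $J_S$ by the same two equations with $V$ in place of $U$.

The quantity we study is the random variable
$$J_R=\inf\{J>0:\ \text{Eq. (1) has an unbounded forward trajectory}\}.$$
"With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, with the other parameters fixed unless stated otherwise. Each upper bound on $J_R$ below is proved in a stronger form: at every larger coupling, some trajectory has an exponentially growing mean rate.

### Run-away below the second critical coupling

**Theorem 1.** *Fix $f$, $g>g_0$, $C\ge1$ and $\varepsilon>0$. In both networks, $J_R\le J_S+\varepsilon$ w.h.p. Moreover $J_C<J_S<J_D$, and as $C\to\infty$,*
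$$J_S\to\frac b{2v},\qquad J_D\sim\frac b{6v}\log C .$$

For the parameters $f=0.8$, $g=5$, $C=100$ used in [1], the formulas give $J_C\approx0.042$, $J_S\approx0.095$ and $J_D\approx0.106$.

### The role of segregated populations

In the segregated network, the gap at large $C$ is far wider than Theorem 1 indicates.

**Theorem 2.** *Fix $f$ and consider the segregated network.*

*(a) For every $g>g_0$ there is a constant $K(f,g)$ such that, for every $C\ge1$, w.h.p.*
$$\tfrac13\sqrt{\min(f,1-f)}\;J_C\ \le\ J_R\ \le\ K(f,g)\,J_C .$$

*(b) For every $\varepsilon>0$ there are $g_1>g_0$ and $C_0$ such that $J_R\le(1+\varepsilon)J_C$ w.h.p. whenever $g_0<g<g_1$ and $C\ge C_0$.*

*(c) For every $A>0$ there are $g_2$ and $C_0$ such that $J_R\ge AJ_C$ w.h.p. whenever $g\ge g_2$ and $C\ge C_0$.*

*All three statements also hold if $C=C_N\to\infty$ at any rate.*

The last clause covers networks that obey Dale's law entry by entry. If $C\ge5N\log N$, a union bound shows that w.h.p. all excitatory columns of $W$ are positive and all inhibitory columns are negative.

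**Theorem 3.** *Fix $f$, $g>g_0$ and $C\ge1$. In the mixed network, w.h.p.*
$$J_R\ \ge\ \Big(\frac{w^2}{b}\log C+2w\Big)^{-1}.$$

At fixed $f$ and $g$, the orders of magnitude for large $C$ are as follows.

| | $J_C$ | $J_R$ | $J_D$ |
|---|---|---|---|
| Segregated | $C^{-1/2}$ | $C^{-1/2}$ | $\log C$ |
| Mixed | $C^{-1/2}$ | between $1/\log C$ and $1$ | $\log C$ |

**Origin of the difference.** The two functionals $M$ differ by $(1+g)f_Ef_I(\bar r_E-\bar r_I)$. This term vanishes in DMF, because the two populations are statistically equivalent. The equivalence need not hold for patterns that depend on $G$. We construct patterns for which the term cancels the mean inhibition to leading order. They then grow at a rate set by the random part of $W$, which has size $\sqrt C$. In the mixed network, every pattern with a given mean rate receives the full mean inhibition.

## Discussion

The range of couplings in which inhibition controls all trajectories is not determined by the spectrum or by the DMF equations. In the segregated network at large $C$, its extent relative to $J_C$ is governed by the strength of inhibition. The part of that range above $J_C$ closes as $g\downarrow g_0$ and becomes arbitrarily wide as $g\to\infty$.

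### Relation to previous works

Divergence thresholds for non-saturating random networks were computed within DMF in [1,3], and recently for networks with constrained row sums in [5]. Those calculations concern typical initial conditions. Deterministic conditions for boundedness were given in [9,10], and the Lyapunov argument behind Theorem 3 is a form of the copositivity criterion of [9]. We know of no earlier determination of the order of $J_R$ for these random networks.

The difference between our two matrices is the feedforward term responsible for balanced amplification [7]. In exactly balanced random networks, this term is known to produce synchrony without changing the spectrum [8]. Our results show that it also changes the scaling of the boundedness threshold when inhibition dominates.

Our growing patterns are, up to sign, Pareto eigenvectors [11], and can be viewed as equilibria at infinity. Equilibria of random networks have been counted by Kac–Rice methods [12–15]. The finding of [14] that equilibria and chaotic trajectories have different variances parallels the inequality $J_S<J_D$. A large mean count does not imply existence in a typical network. For other random vector fields, typical counts have been obtained by replicas [16] and by a rigorous second moment calculation [17].

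We also use a second moment, but apply it to a smoothed likelihood ratio, which avoids Jacobian determinants. We cancel its remaining fluctuations with an explicit weight. That step is inspired by small subgraph conditioning [18], and relies on an expansion of the characteristic polynomial of the kind used in [19].

### Limits of the results

The theorems concern Gaussian weights, and we have not extended them to sparse matrices. We do not prove that $J_R\ge J_C$ in general, and a factor $\log C$ separates our two bounds for the mixed network.

We expect the run-away trajectories to be unstable, so they are compatible with the simulations of [1]. They nevertheless affect random initial conditions. The vector field has a finite Lipschitz constant $L$, so initial conditions within $e^{-Lt}$ of a run-away trajectory follow it until time $t$. For a standard Gaussian initial condition, the mean rate therefore exceeds a large level $R$ with probability at least $R^{-p}$, where $p$ depends on the network. Below the bound of Theorem 3, its proof shows that the same probability has a Gaussian tail.

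## Methods

The letters $K$ and $c$ denote positive constants that do not depend on $N$ and may change from line to line. For $i\in a$ we write $w_i=w_a$, and likewise for other quantities indexed by populations. We use Gaussian concentration, the inequalities of Hoeffding and Chevet, and the fact that $\|X\|\le3$ w.h.p. [22].

### Growing rays

A *ray with gain* $\lambda>0$ is a vector $\xi$ without zero coordinates such that $W\xi_+=\lambda\xi$.

**Lemma 4.** *If $W$ has a ray with gain $\lambda$, then for every $J>1/\lambda$ some trajectory of (1) has an exponentially growing mean rate.*

*Proof.* In the open orthant containing $\xi$, Eq. (1) reads $\dot z=Az+h\mathbf 1$, with $A\xi=(J\lambda-1)\xi$. This affine equation has a polynomial solution $p(t)$, as one sees by splitting $A$ into invertible and nilpotent blocks. For large $K$, the solution $p(t)+Ke^{(J\lambda-1)t}\xi$ stays in the orthant for all $t\ge0$, and so solves (1). Finally $\xi_+\ne0$, because $\lambda\xi\ne0$. ∎

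Given $y\in\mathbb R^N$ and $k\in\mathbb R$, put
$$r=(y-k\mathbf 1)_+,\qquad \hat s=\|Br\|/\sqrt N,\qquad u=Br/\|Br\|.$$
Suppose that $\hat s>0$, that $k$ differs from every $y_i$, and that
$$M(r)+k\hat s/\sqrt C=0.\tag{4}$$
If in addition $Gu=y$, then (2) shows that $y-k\mathbf 1$ is a ray with gain $\hat s\sqrt C$. We look for such vectors $y$ with a prescribed distribution in each population.

### Activity profiles

A *profile* consists of a threshold $\kappa$ and two bounded functions $\ell_E,\ell_I\ge0$ with
$$[\ell_a]=1,\qquad[y\ell_a]=0,\qquad[y^2\ell_a]=1.\tag{5}$$
Let $\nu_a$ be the law with density $\ell_a$ relative to the standard Gaussian. We require $0<\nu_a(y>\kappa)<1$. With $\phi_k(y)=(y-k)_+$, define
$$\rho_a(k)=[\ell_a\phi_k],\qquad s(k)^2=\sum_af_aw_a^2\big([\ell_a\phi_k^2]-\rho_a(k)^2\big),\qquad H(k)=M(\rho(k))+\eta\,k\,s(k).$$
Here $M(\rho)$ is $M$ evaluated at $\bar r_a=\rho_a$. We take $\eta=C^{-1/2}$ for fixed $C$, and $\eta=0$ if $C\to\infty$. The profile is *balanced* if $H$ takes both signs in every neighborhood of $\kappa$.

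Write $s=s(\kappa)$, and set
$$\psi_a=\frac{w_a}{s}\big(\phi_\kappa-\rho_a(\kappa)\big),\qquad d_a=[\ell_a\,y\,\psi_a],\qquad\theta=\sum_af_ad_a^2 .$$
We have $\sum_af_a[\ell_a\psi_a^2]=1$, and $\psi_a$ is not $\nu_a$-almost surely linear. The Cauchy–Schwarz inequality therefore gives $\theta<1$.

Let $\nu=\bigotimes_i\nu_i$ and $\ell(y)=\prod_i\ell_i(y_i)$. For a balanced profile, there are sets $\mathcal Y\subset\{\ell>0\}$ with $\nu(\mathcal Y)\to1$ on which the following hold uniformly.

1. In each population, the empirical distribution function is uniformly within $o(1)$ of that of $\nu_a$.
2. In each population, the empirical means of $y^2,\psi_a,\psi_a^2,y\psi_a,\ell_a$ are within $N^{-1/3}$ of their $\nu_a$-expectations.
3. Eq. (4) has a root $k(y)$, different from every $y_i$, with $|k(y)-\kappa|\le\varepsilon_N\to0$.

The first two properties follow from the Glivenko–Cantelli theorem and Chebyshev's inequality. For the third, the left side of (4) is continuous in $k$ and tends in probability to $H(k)$. It thus has a root in any fixed window around $\kappa$ w.h.p., and hence in a slowly shrinking closed window. We take the smallest such root. On each line parallel to $\mathbf 1$, the value $k=y_i$ solves (4) with $\hat s>0$ at no more than one point. So $k(y)=y_i$ is a null event.

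From now on $r,\hat s,u$ are evaluated at $k(y)$, and primes refer to a second vector $y'$. On $\mathcal Y$ we have $\hat s=s+o(1)$ and $\|u-\psi(y)/\sqrt N\|=o(1)$.

Let $\mathbb E_q$ be the expectation under which the pairs $(y_i,y_i')$ are independent standard Gaussian pairs with correlation $q$. For $0<|q|<1$, define
$$T(q)=\mathbb E_q\big(\ell(y)\ell(y');\ y,y'\in\mathcal Y,\ \langle u,u'\rangle/q\ge1\big).$$
The profile is *separated* if, for every $\delta>0$, the supremum of $T(q)$ over $\delta\le|q|<1$ is exponentially small in $N$.

### Existence of rays

**Proposition 5.** *Suppose a profile is balanced and separated, and let $0<\varepsilon<1$. Then w.h.p. $W$ has a ray with gain larger than $(1-\varepsilon)s\sqrt C$.*

Let $\mathcal A$ be the set of matrices $G$ with such a ray. Let $\mathcal A^+$ be its neighborhood of radius $Ne^{-N^4}$ in the Frobenius norm. We show that $\mathbb P(\mathcal A^+\setminus\mathcal A)\to0$ and $\mathbb P(\mathcal A^+)\to1$.

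**From approximate to exact rays.** We use two published results.

- A subset of $\mathbb R^n$ defined with $p$ existential quantifiers and $m$ polynomials of degree at most 2 is a Boolean combination of sign conditions on $(2m)^{O(pn)}$ polynomials of degree $2^{O(p)}$ [20, Theorem 14.16].
- Consider the zero set of a nonzero polynomial of degree $d$ on $\mathbb R^n$. The fraction of a ball of radius $R$ within distance $t\le R/((4d+1)n)$ of this set is at most $16e\,ndt/R$ [21, Theorem 1.1].

The relation $r=\xi_+$ is expressed by $r_i\ge0$, $r_i\ge\xi_i$ and $r_i(r_i-\xi_i)=0$. The first result thus applies to $\mathcal A$ with $n=N^2$ and $p,m=O(N)$. It follows that $\partial\mathcal A$ lies in the zero set of a nonzero polynomial of degree $e^{O(N^3\log N)}$.

The ball of radius $2N$ contains $G$ w.h.p., and on it the Gaussian density is at most $e^{O(N^2)}$ times the uniform density. The second result now gives $\mathbb P(\mathcal A^+\setminus\mathcal A)\to0$.

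**Planting a ray.** Set $\tau=1-e^{-2N^4}$. For $y\in\mathcal Y$, let $L_y(G)$ be the density of $\mathcal N(\sqrt\tau\,Gu,(1-\tau)\mathrm{Id})$ at $y$, divided by the standard Gaussian density at $y$. Then $\mathbb EL_y=1$. With $q=\tau\langle u,u'\rangle$,
$$\mathbb EL_yL_{y'}=\Lambda_q(y,y')=(1-q^2)^{-N/2}\exp\frac{2q\langle y,y'\rangle-q^2(\|y\|^2+\|y'\|^2)}{2(1-q^2)} .\tag{6}$$

Let $\mathbb P_y$ and $\mathbb P_{y,y'}$ be the laws of $G$ reweighted by $L_y$ and by $L_yL_{y'}/\Lambda_q$. These are Gaussian conditional laws. Under each, the rows of $G$ are independent, with a common covariance at most $\mathrm{Id}$. The means are
$$\mathbb E_yX=\sqrt{\tau/N}\;yu^{\top},\qquad \mathbb E_{y,y'}X=\sqrt{\tau/N}\;(y,y')\begin{pmatrix}1&q\\q&1\end{pmatrix}^{-1}(u,u')^{\top}.\tag{7}$$
Under $\mathbb P_y$, the vector $Gu$ has law $\mathcal N(\sqrt\tau\,y,(1-\tau)\mathrm{Id})$. Since $G+(y-Gu)u^\top\in\mathcal A$ for large $N$, we get $\mathbb P_y(\mathcal A^+)\to1$ uniformly on $\mathcal Y$.

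**A determinant weight.** Put $D=\operatorname{diag}(d_i)$ and $F=\det(\mathrm{Id}-XD)$, and note that $\operatorname{tr}D^2/N=\theta$. Under either reweighted law, write $\mathrm{Id}-XD=A+\Gamma$, where $A$ is the mean. The rows of $\Gamma$ are independent and centered, with covariance $\Sigma_0\preceq D^2/N$. Then
$$\mathbb EF=\det A,\qquad \mathbb EF^2=\int_0^\infty e^{-t}\det(A^\top A+t\Sigma_0)\,dt.\tag{8}$$

The first identity follows from multilinearity. For the second, rotate the columns so that $\Sigma_0$ is diagonal, and expand $\det(A+\Gamma)$ in minors of $\Gamma$. Distinct minors are orthogonal in $L^2$. A minor with column set $S$ has second moment $|S|!\prod_{j\in S}(\Sigma_0)_{jj}$. Summing over row sets by Cauchy–Binet, and using $n!=\int_0^\infty t^ne^{-t}dt$, gives (8).

For any positive definite $A_1\succeq A^\top A$, the determinant in the integral is at most $\det(A_1)\exp(t\operatorname{tr}(A_1^{-1}D^2)/N)$. Suppose that $A-\mathrm{Id}$ has bounded norm and rank at most 2. Taking for $A_1$ the identity plus a constant multiple of a projection of rank at most 4 gives $\mathbb EF^2=O(1)$. If $\det A$ is also bounded away from zero, then $(A^\top A)^{-1}-\mathrm{Id}$ has bounded norm and rank. Taking $A_1=A^\top A$ then gives
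$$\mathbb EF^2\le\frac{(\det A)^2}{1-\theta}+o(1).\tag{9}$$

Let $\tilde F$ be $F$ clipped to $[-N,N]$, and define
$$Z=\tilde F\;1_{\mathcal A^+}\int_{\mathcal Y}L_y\,\nu(dy).$$
On $\mathcal Y$ we have $\langle u,Dy\rangle/\sqrt N\to\theta$. Hence $\mathbb E_yF\to1-\theta$ and $\mathbb E_yF^2=O(1)$ uniformly, and so $\mathbb EZ\to1-\theta$. By Cauchy–Schwarz, $\mathbb P(\mathcal A^+)\ge(\mathbb EZ)^2/\mathbb EZ^2$. It remains to prove the second inequality in
$$\mathbb EZ^2\le\iint_{\mathcal Y^2}\Lambda_q\;\mathbb E_{y,y'}\tilde F^2\;d\nu\,d\nu\le(1-\theta)^2+o(1).\tag{10}$$
We split the integral at $|q|=\delta$, where $\delta$ is small and fixed.

**Large overlaps.** We have $\Lambda_q\,d\nu\,d\nu=\ell(y)\ell(y')\,p_q\,dy\,dy'$, where
$$p_q=(2\pi)^{-N}(1-q^2)^{-N/2}\exp\Big(-\frac{\|y+y'\|^2}{4(1+q)}-\frac{\|y-y'\|^2}{4(1-q)}\Big).$$
Round $q$ toward zero to a grid point $q_j=\tanh(j/N)$, with $j\in\mathbb Z$. The prefactor decreases by a factor at most $e$. Of the two subtracted terms, one decreases and the other increases by at most 2 on $\mathcal Y^2$. Thus $p_q\le e^3p_{q_j}$, and also $\langle u,u'\rangle/q_j\ge1$.

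There are $O(N^5)$ grid points in $[-\tau,\tau]$. The region $|q|>\delta$ therefore contributes at most $O(N^7)\sup_{\delta/2\le|q|<1}T(q)=o(1)$.

**Small overlaps.** We work under $\nu\otimes\nu$. Put
$$Q=\sqrt N\,q,\qquad Q_0=\frac1{\sqrt N}\sum_i\psi_i(y_i)\psi_i(y_i'),\qquad P=\frac{\langle y,y'\rangle}{\sqrt N}.$$

We first compare $Q$ with $Q_0$. Let $u_0=B\phi_\kappa(y)/(s\sqrt N)$. For a vector $p$ of norm at most 2 that is independent of $y$,
$$\sqrt N\,\Big\langle p,\frac{\hat s}su-u_0\Big\rangle=-\frac1s\int_\kappa^{k(y)}\sum_i(Bp)_i1_{y_i>t}\,dt .$$
The sum is centered, because $Bp$ sums to zero on each population. By Hoeffding's inequality it is sub-Gaussian, uniformly in $t$ and $N$. By Jensen's inequality, so is the average of its absolute value over $|t-\kappa|\le\varepsilon_N$.

Apply this first with $p=u'1_{y'\in\mathcal Y}$. Then exchange the roles of $y$ and $y'$, and take $p=u_01_{y\in\mathcal Y}$. Property 2 gives $\sqrt N\langle u_0,u_0'\rangle=Q_0+o(1)$. We obtain a variable $\Xi\ge0$ with $\mathbb Ee^{c\Xi^2}\le2$ such that, on $\mathcal Y^2$,
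$$|Q-Q_0|\le o(1)\,(1+|Q_0|+\Xi).\tag{11}$$
For $|q|\le\delta\le1/2$, expanding (6) on $\mathcal Y^2$ gives
$$\log\Lambda_q=QP-\tfrac12Q^2+\big(O(q^2)+o(1)\big)(Q^2+P^2),\qquad\Lambda_q\le e^{2\delta N}.\tag{12}$$

The pair $(Q_0,P)$ is a normalized sum of independent, centered, uniformly sub-exponential vectors. Its covariance is
$$\Sigma=\begin{pmatrix}\sigma^2&\theta\\\theta&1\end{pmatrix},\qquad\sigma^2=\sum_af_a[\ell_a\psi_a^2]^2\ge1 .$$
It converges in law to a Gaussian pair $(Q_*,P_*)$. The matrix $\mathrm{Id}-\Sigma\left(\begin{smallmatrix}-1&1\\1&0\end{smallmatrix}\right)$ has real eigenvalues, positive trace and determinant $(1-\theta)^2$. Consequently
$$\mathbb E\,e^{Q_*P_*-Q_*^2/2}=\frac1{1-\theta}.\tag{13}$$
For the same reason, with $\Theta=\Sigma^{-1/2}(Q_0,P)^\top$, we have $Q_0P-Q_0^2/2\le\gamma_0\|\Theta\|^2/2$ for some $\gamma_0\in(0,1)$.

Fix $\gamma_0<\gamma_1<\gamma_2<1$. In each unit direction, the log moment generating function of $\Theta$ is $t^2/2+O(|t|^3/\sqrt N)$ for $|t|\le c\sqrt N$. Chernoff bounds over a finite net of directions give $\delta_1>0$ such that
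$$\mathbb P(\|\Theta\|\ge t)\le Ke^{-\gamma_2t^2/2}\qquad(0\le t\le\delta_1\sqrt N).$$
For small $\delta$, (11) and (12) give $\log\Lambda_q\le\gamma_1\|\Theta\|^2/2+o(1)(1+\Xi^2)$. By Hölder's inequality, $\Lambda_q1_{\mathcal Y^2}1_{|q|\le\delta}$ restricted to $\|\Theta\|\le\delta_1\sqrt N$ is bounded in $L^{1+c}$. The remainder has expectation $o(1)$ if $2\delta<\gamma_2\delta_1^2/2$.

Thus $\Lambda_q1_{\mathcal Y^2}1_{|q|\le\delta}$ is uniformly integrable. It converges in law to $e^{Q_*P_*-Q_*^2/2}$, so its expectation tends to the value in (13).

Finally, $\mathbb E_{y,y'}F^2$ is bounded for $|q|\le\delta$. The quantities $q$, $\langle u,Dy'\rangle/\sqrt N$ and $\langle u',Dy\rangle/\sqrt N$ tend to zero in probability. By (7), $\det A\to(1-\theta)^2$ in probability. By (9), $\mathbb E_{y,y'}F^2$ is then at most $(1-\theta)^3$ plus a term tending to zero in probability. Together with (13), this proves (10) and the proposition. ∎

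### Two estimates for the overlap

**Exponential moments.** Let $e_n$ be the orthonormal Hermite polynomials. For $t_0>0$, set
$$\chi=\sum_af_a[(\ell_a-1)^2],\qquad\beta_n=\sum_af_a[\ell_a\psi_ae_n]^2,\qquad\Omega=\sum_af_a[\ell_a^2\psi_a^4e^{t_0\psi_a^2}],$$
and $R(q)=\sum_{n\ge1}\beta_nq^{n-1}$. Note that $\beta_0=0$, $\beta_1=\theta$ and $\sum_n\beta_n\le\max_a\|\ell_a\|_\infty$. If $tq>0$ and $|t|\le t_0$, then uniformly in $q$,
$$\frac1N\log T(q)\le\chi|q|^3-tq\,(1-R(q))+\tfrac12\Omega t^2+o(1).\tag{14}$$

Indeed, Markov's inequality bounds the left side by $-tq+\sum_af_a\log\mathbb E_q(\ell_a\ell_a'e^{t\psi_a\psi_a'})+o(1)$. Now use $\log x\le x-1$ and $e^x\le1+x+x^2e^{|x|}/2$. The first two terms are evaluated with $\mathbb E_q(e_ne_m')=q^n\delta_{nm}$, and (5) removes the terms $n=1,2$ from $\mathbb E_q(\ell_a\ell_a')$. The last term is bounded by Cauchy–Schwarz.

**Common active units.** For $0<q<1$, write $y'=qy+\sqrt{1-q^2}\,\zeta$, with $\zeta$ standard Gaussian and independent of $y$. Suppose that $y,y'\in\mathcal Y$ and $\langle u,u'\rangle\ge q$. Let $S$ be any set of units on which $r$ and $r'$ are both positive. Let $\mathcal L$ be the span of the restrictions to $S$ of $(w_iy_i)_i$, $\mathbf 1_E$ and $\mathbf 1_I$.

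On $S$, the vector $\sqrt N\hat s'(u'-u)$ equals $\sqrt{1-q^2}\,(w_i\zeta_i)_i$ modulo $\mathcal L$. Since $\|u-u'\|^2\le2(1-q)$,
$$\operatorname{dist}\big((w_i\zeta_i)_{i\in S},\mathcal L\big)^2\le\frac{2N\hat s'^2}{1+q}.\tag{15}$$
This inequality has no error term, so it applies however close $q$ is to 1.

### Profiles close to the Gaussian

**Lemma 6.** *Fix $f$, and let $(\kappa,g)$ range over a compact subset of $\mathbb R\times(0,\infty)$. There is $\varepsilon_0>0$ such that every balanced profile with $\|\ell_a-1\|_\infty\le\varepsilon_0$ is separated.*

*Proof.* Constants below are uniform over the compact set and over all small $\varepsilon_0$. For $\ell_a=1$, the strict Gaussian Poincaré inequality gives $s^2=vV(\kappa)<v\,m_0(\kappa)$. Hence there are $d,\gamma>0$ with
$$\sum_af_aw_a^2\,\nu_a(y>\kappa+d)\ge s^2+4\gamma .$$

First let $q\ge1-\delta$, and consider the event defining $T(q)$. A unit with $y_i>\kappa+d$ and $r_i'=0$ has $\sqrt N(u_i-u_i')\ge w_id/(2s)$. There are thus at most $K\delta N$ such units. Remove them from $\{i:y_i>\kappa+d\}$, and call the remainder $S$. For small $\delta$, we have $\sum_Sw_i^2\ge N(s^2+3\gamma)$, while the right side of (15) is at most $N(s^2+\gamma)$.

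Fix $y$ and a candidate set $S$. The distance in (15) is a $w$-Lipschitz function of $\zeta$, with mean square at least $\sum_Sw_i^2-3w^2$. By Gaussian concentration, (15) has probability at most $e^{-c_1N}$, with $c_1$ independent of $\delta$. Fix $\delta$ so small that there are at most $e^{c_1N/3}$ candidates. For small $\varepsilon_0$ we have $\ell(y)\ell(y')\le e^{c_1N/3}$, and so $T(q)\le e^{-c_1N/3}$.

Now let $-1<q\le1-\delta$. For $\ell_a=1$, we have $\beta_2=e^{-\kappa^2}/(4\pi V(\kappa))>0$. Thus, for $\varepsilon_0$ small compared with $\delta$,
$$R(q)\le1+\varepsilon_0-\beta_2(1-q)\le1-c\delta .$$
Also $\Omega\le K$ for a small fixed $t_0$. Take $t=c'\delta q$ with $c'$ small. The right side of (14) is then at most $q^2(\varepsilon_0^2-c\delta^2)+o(1)$, which suffices for small $\varepsilon_0$. ∎

**Proof of Theorem 1.** Eliminating $J$ from the equations for $J_S$ gives
$$k\sqrt{V(k)}/m_1(k)=b\sqrt{C/v}.\tag{16}$$
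Since $(m_2/m_1^2)'=2(m_0m_2-m_1^2)/m_1^3>0$, the left side increases strictly from $0$ to $\infty$ on $k>0$. Let $\kappa$ be the unique solution. In both networks, the profile with $\ell_a=1$ and threshold $\kappa$ is balanced, and $s\sqrt C=1/J_S$. Lemma 6, Proposition 5 and Lemma 4 give the bound on $J_R$. Since $V<1$, we have $J_S>J_C$.

Expand $\phi_k^2/2=\sum_na_ne_n$. Its derivative is $\phi_k$, so
$$V=\sum_{n\ge2}na_n^2,\qquad U=2\sum_{n\ge2}a_n^2 .$$
Because $\phi_k^2$ is not a polynomial, $U<V$. A solution $k_D$ of (3) satisfies (16) with $U$ in place of $V$, and therefore $k_D>\kappa$. Both couplings are values of the increasing function $k/(Cb\,m_1(k))$, so $J_S<J_D$.

As $k\to\infty$ we have $m_n\sim n!\,m_0/k^n$, whence $V\sim2m_0/k^2$ and $U\sim12m_0/k^4$. Thus $\kappa^2\sim k_D^2\sim2\log C$ as $C\to\infty$. The stated asymptotics follow from
$$J_S=\frac{b\,m_1(\kappa)}{v\,\kappa V(\kappa)},\qquad J_D=\frac{b\,m_1(k_D)}{v\,k_DU(k_D)}.\qquad∎$$

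**Proof of Theorem 2(b).** Since $V(k)\to1$ as $k\to-\infty$, we can fix $\kappa_0$ with $V(\kappa_0)>(1+\varepsilon)^{-2}$. The functions $1,y,y^2,\phi_{\kappa_0},1_{y>\kappa_0}$ are linearly independent on $[\kappa_0-1,\kappa_0+1]$. Hence some bounded function $\omega$ is orthogonal to the first four in the Gaussian inner product and has $[\omega1_{y>\kappa_0}]=1$.

Take $\ell_I=1$ and $\ell_E=1+t\omega$. Fix $t>0$ so small that Lemma 6 applies for $(\kappa,g)$ near $(\kappa_0,g_0)$, and that $s^2/v>(1+\varepsilon)^{-2}$ there. We have
$$H(k)=f_Et\,[\omega\phi_k]-b\,m_1(k)+\eta\,k\,s(k).$$
When $b=\eta=0$, this function vanishes at $\kappa_0$ with derivative $-f_Et$. For small $g-g_0$ and $\eta$, it therefore has a simple zero $\kappa$ near $\kappa_0$. The resulting profile is balanced and separated. Proposition 5 and Lemma 4 finish the proof. ∎

### Sparse profiles

**Proof of the upper bound in Theorem 2(a).** Constants here depend only on $f$ and $g$. Let $\kappa_0$ be large, and put $\alpha=m_0(\kappa_0)$. Consider the intervals
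$$\mathcal I_1=(\kappa_0,\kappa_0+1/\kappa_0],\qquad\mathcal I_2=(\kappa_0+1/\kappa_0,\kappa_0+2/\kappa_0].$$
Each has Gaussian mass of order $\alpha$, and $[\phi_{\kappa_0}1_{\mathcal I_j}]\asymp\alpha/\kappa_0$. Define
$$\ell_I=1_{y\le\kappa_0}+1_{\mathcal I_1}+p_I1_{|y|\le1},\qquad\ell_E=1_{y\le\kappa_0}+A\,1_{\mathcal I_2}+p_E1_{|y|\le1}.$$
Choose $A\asymp1$ so that $f_E\rho_E(\kappa_0)=gf_I\rho_I(\kappa_0)$. Choose the quadratic polynomials $p_a$ so that (5) holds. Their coefficients are $O(\alpha\kappa_0^2)$, so $\ell_a\ge0$.

For $\eta=0$ we have $H(\kappa_0)=0$. Moreover $\phi_{\kappa_0}\le1/\kappa_0$ on $\mathcal I_1$ and $\phi_{\kappa_0}>1/\kappa_0$ on $\mathcal I_2$, so
$$H'(\kappa_0)=gf_I\nu_I(\mathcal I_1)-f_E\nu_E(\mathcal I_2)>0 .$$
For $\eta$ small, depending on $\kappa_0$, there is thus a simple zero $\kappa$ with $|\kappa-\kappa_0|\le1/(2\kappa_0)$. The resulting balanced profile satisfies
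$$\ell_a\le K,\quad\chi\le K\alpha,\quad\nu_a(y>\kappa)\asymp\alpha,\quad s^2\asymp\alpha/\kappa_0^2,\quad\theta\le K\alpha\kappa_0^2 .$$
On the support of $\nu_a$ we have $\psi_a^2\le K/\alpha$, and on $\mathcal Y$ we have $r_i\le3/\kappa_0$. We now check separation.

*Small $|q|$.* With $t_0=\alpha$, we have $\Omega\le K/\alpha$ and $R(q)\le\theta+K|q|$. Take $t=c'\alpha q$ in (14), with $c'$ small. There is $\delta>0$, independent of $\kappa_0$, such that
$$N^{-1}\log T(q)\le-c\alpha q^2+o(1)\qquad(0<|q|\le\delta).$$

*Large $|q|$.* Let $S$ be the set of units active in both $r$ and $r'$. From the identity
$$\hat s\hat s'\langle u,u'\rangle=\frac1N\sum_iw_i^2r_ir_i'-\sum_af_aw_a^2\bar r_a\bar r_a'$$
we get $-K\alpha\le\langle u,u'\rangle\le K|S|/(\alpha N)$. So $T(q)=0$ for $q\le-\delta$, once $\kappa_0$ is large. For $q\ge\delta$, the event forces $|S|\ge c\delta\alpha N$.

Given $y$, there are at most $2^{K\alpha N}$ candidates for $S$. For each, (15) forces the squared distance of $\zeta_S$ from a fixed space of dimension at most 3 to be at most $KN\alpha/\kappa_0^2$. This squared distance is a chi-square variable with $n\ge|S|-3$ degrees of freedom. Such a variable is below $xn$ with probability at most $(ex)^{n/2}$.

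On $\mathcal Y$ we also have $\log\ell(y)\le\sum_i(\ell_i(y_i)-1)=N(\chi+o(1))$. Altogether,
$$T(q)\le e^{K\alpha N}\Big(\frac K{\delta\kappa_0^2}\Big)^{c\delta\alpha N}\qquad(\delta\le q<1).$$
Fix $\kappa_0$ so large that this bound is exponentially small. The profile is then separated.

Proposition 5 and Lemma 4 give $J_R\le K\kappa_0/\sqrt{\alpha C}$ w.h.p., for $C\ge C_0(f,g)$ and for $C\to\infty$. For $1\le C\le C_0$, the ratio $J_S/J_C$ is bounded and Theorem 1 applies. ∎

### Boundedness from every initial condition

Write $z=\mu\mathbf 1+y$, where $\mu(0)=0$, $y(0)=z(0)$ and, with $j=J\sqrt C$,
$$\dot\mu=-\mu+h+JC\,M(r),\qquad\dot y=-y+jXBr .$$
Note that $|r_i-\mu_+|\le|y_i|$ for every $i$.

**Proof of the lower bound in Theorem 2(a).** Since $B\mathbf 1=0$, we have $\|Br\|\le w\|y\|$. If $\|X\|\le3$ and $3jw<1$, then $y$ decays exponentially. In that case $\dot\mu=-\mu+h-JCb\mu_++O(\|y\|)$, so $\mu$ is bounded. The claim follows from $v\ge w^2\min(f,1-f)$. ∎

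**Proof of Theorem 2(c).** Constants here depend only on $f$ and $A$. By the preceding bound, we may assume $cJ_C\le J\le AJ_C$. For $g\ge\max(1,2g_0)$, this gives $jg\le K$ and $JCb\ge c\sqrt C$.

For vectors, write $|p|=\|p\|/\sqrt N$. Let
$$\mathcal K=\{p:\ |p|\le1,\ N^{-1}\textstyle\sum_i|p_i|\le\varepsilon\}.$$
For standard Gaussian $\zeta$, splitting its coordinates at level $k=\varepsilon^{-1/2}$ gives
$$\mathbb E\sup_{\mathcal K}\langle\zeta,p\rangle/N\le k\varepsilon+\sqrt{2m_2(k)}\le K\sqrt\varepsilon .$$
By Chevet's inequality and concentration, w.h.p.
$$\|X\|\le3,\qquad\sup_{p,p'\in\mathcal K}\langle p,Xp'\rangle/N\le K\sqrt\varepsilon.\tag{17}$$
The rest of the argument is deterministic on this event.

Given a trajectory, choose $Y>0$ with $|z(0)|+|h|\le\varepsilon^2Y$. We claim that $|y|<Y$ and $\bar r_I<\varepsilon Y$ at all times. Both inequalities hold initially for small $\varepsilon$. Suppose that one first fails at time $t_*$. On $[0,t_*]$ we have $\mu\le\bar r_I-\bar y_I\le KY$, and hence $|r|\le KY$ and $|\dot y|\le KY$.

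Let $\tilde r(t)=\int_0^te^{t'-t}r(t')\,dt'$. A superscript $E$ or $I$ means that the coordinates of the other population are set to zero. Then
$$y=e^{-t}z(0)+jXB\tilde r^E+jXB\tilde r^I .$$
The first two terms have norm at most $K(\varepsilon^2+1/g)Y$. Both $r^I$ and $jB\tilde r^I$ lie in $KY\mathcal K$. By (17),
$$|r^I|^2=f_I\mu\bar r_I+\langle r^I,y\rangle/N\le K(\sqrt\varepsilon+1/g)Y^2 .$$
It follows that $|y|\le K(\sqrt\varepsilon+1/g)^{1/2}Y$ on $[0,t_*]$. Fix $\varepsilon$ so small that this is below $Y/2$ for all $g\ge1/\varepsilon$. We must then have $\bar r_I(t_*)=\varepsilon Y$.

Shortly before $t_*$, we have $\bar r_I\ge\varepsilon Y/2$. By Cauchy–Schwarz, the fraction $\alpha_I$ of active inhibitory units is then at least $c\varepsilon^2$. These units have $y_i>-\mu$, so $\mu\ge-KY/\varepsilon$. For large $g$,
$$M(r)=f_E(\bar r_E-\bar r_I)-b\bar r_I\le KY-b\varepsilon Y/2\le-b\varepsilon Y/4 .$$
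Thus $\dot\mu\le KY/\varepsilon-c\sqrt C\,\varepsilon Y$. For large $C$, we get $\frac d{dt}\bar r_I\le\alpha_I\dot\mu+KY<0$ at almost every time shortly before $t_*$. This contradicts the definition of $t_*$. Hence $r$ is bounded, and by (1) so is $z$. ∎

**Proof of Theorem 3.** Let $\lambda^*$ be the maximum of $\langle r,Wr\rangle$ over nonnegative unit vectors. Along any trajectory,
$$\tfrac12\tfrac d{dt}\|r\|^2=\langle r,\dot z\rangle\le(J\lambda^*-1)\|r\|^2+|h|\sqrt N\,\|r\| .$$
All trajectories are therefore bounded when $J\lambda^*<1$.

For a nonnegative unit vector $r$, put $x=\langle r,\mathbf 1\rangle/\sqrt N$. In the mixed network,
$$\langle r,Wr\rangle=-Cb\,x^2+\sqrt{C/N}\,\langle r,GBr\rangle .$$
The increments of $\langle r,GBr\rangle$ have variance at most $w^2\|rr^\top-r'r'^\top\|_F^2\le2w^2\|r-r'\|^2$. We apply the Sudakov–Fernique inequality: of two Gaussian processes with equal means, the one with larger increment variances has the larger expected supremum [23, Theorem 2.2.3]. This gives
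$$\mathbb E\lambda^*\le\mathbb E\max_r\big(-Cb\,x^2+w\sqrt{2C/N}\,\langle\zeta,r\rangle\big).$$
For $k\ge0$ we have $\langle\zeta,r\rangle\le k\sqrt N\,x+\|(\zeta-k\mathbf 1)_+\|$. Maximizing over $x$ yields
$$\mathbb E\lambda^*\le\frac{w^2k^2}{2b}+w\sqrt{2C\,m_2(k)} .$$
Take $k^2=2\log C$ and use $m_2(k)\le e^{-k^2/2}/2$. Then $\mathbb E\lambda^*\le(w^2/b)\log C+w$. Since $\lambda^*$ is a $w\sqrt{C/N}$-Lipschitz function of $G$, it is at most $(w^2/b)\log C+2w$ w.h.p. ∎
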